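Claude

*Autonomous unpublished manuscript*

UDC 517.977

# On measurable solutions of the retention problem with a non-decomposable set of disturbances

**Abstract.** Retention problems on a time segment are considered in which the disturbances form a standard Borel space and the admissible motions form compact sets with Borel graph. The sets of disturbances for which every solvable problem of this kind has a single-valued Borel solution are characterized. The only obstruction is a Cantor family of disturbances whose digits are revealed at a decreasing sequence of moments. If such a family exists, there is a solvable problem with closed constraints in which, for a suitable distribution of the disturbance, every measurable single-valued quasistrategy fails almost surely.

**Keywords:** retention problem, non-decomposable set of disturbances, quasistrategy, Borel selection.

## Introduction

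In [1] the retention problem is solved by programmed iterations without assuming that admissible disturbances can be glued together. The solution is a set-valued quasistrategy. To apply it, one must select one motion for each disturbance, without anticipation. For compact values this is always possible [2, 3] (see also [4]), but these theorems do not provide a measurable selection. Since [1] allows any set of disturbances, one can ask *for which sets a solvable problem always has a Borel single-valued solution.*

Theorem 1 answers this for problems with compact Borel data. Either Borel solutions always exist, or the disturbances contain a *reverse tree*, and then measurable procedures can fail with probability one. For a closed convex set of disturbances in $L^1$ or $C$, the first case holds exactly when its branching moments are well ordered. A set that is closed in $L^1$ and has more than one element can be in the first case only if it is non-decomposable.

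The closest result known to the author is that of Kechris and Wolman [5] on Borel selections invariant under a single equivalence relation. Non-anticipation involves a continuum of nested relations, and choices made at different moments must fit together. This leads to a transfinite recursion, whose length has to be bounded independently of the disturbance.

The alternative is of Glimm–Effros type [6]. Statement 2 adapts the classical method for graph dichotomies [7], in the form with large sets of tuples that is due to A. Bernshteyn. The rule of following the first unrefuted prediction comes from [8]. The negative examples use the mechanism of Tsirelson's equation [9].

## 1. Statement of the problem

**Notation.** Let $\mathbf I=[0,1]$ and $\mathbb N=\{0,1,\dots\}$. The set $2^n$ consists of binary words with positions $0,\dots,n-1$, and $2^{\mathbb N}$ carries the fair coin measure $\mathsf P$. For a Polish space $X$, a path $h\in C(\mathbf I,X)$ and a set $K$ of paths, put
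$$h^t(s)\triangleq h(\min\{s,t\}),\qquad K^t\triangleq\{h^t:h\in K\}.$$
Nonempty compact sets carry the Hausdorff metric. The maps $(t,h)\mapsto h^t$ and $(t,K)\mapsto K^t$ are continuous. A Suslin set is a Borel image of a Borel set.

Four facts from [10] are used. In them, $W$ is a standard Borel space and $W'$ is a Polish space.

* **(F1)** If $R\subset W\times W'$ is Borel with compact sections $R_w$, then its projection to $W$ is Borel and $w\mapsto R_w$ is Borel on that projection. There is a Borel map $\chi$ with $\chi(K)\in K$ for all nonempty compact $K\subset W'$ [10, 28.8, 12.13].
* **(F2)** Let $R_n\subset W^n$, $n\ge1$, be Borel. A Suslin set $A\subset W$ with $A^n\cap R_n=\varnothing$ for all $n$ lies in a Borel set with the same property. This is a case of the first reflection theorem [10, 35.10].
* **(F3)** A well-founded Borel relation on $W$ has countable rank [10, 31.1].
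* **(F4)** A Borel map $W\to W'$ is continuous for some Polish topology generating the Borel sets of $W$ [10, 13.11].

**Disturbances.** Fix a nonempty standard Borel space $\Omega$, a Polish space $Z$, and a Borel map $\omega\mapsto y_\omega\in C(\mathbf I,Z)$ with $y_\omega(0)=z_0$ for all $\omega$. The *signal* $y_\omega$ describes how the disturbance is revealed. Put
$$d(\omega,\nu)\triangleq\max\{t\in\mathbf I:y_\omega^t=y_\nu^t\}.$$
The function $d$ is Borel, and
$$d(\omega,\omega')\ge\min\{d(\omega,\nu),d(\nu,\omega')\},\tag{1}$$
with equality when the two numbers on the right differ.

In the *basic case*, $\Omega$ is a Borel subset of $L^1(\mathbf I,\mathbb R^m)$ or $C(\mathbf I,\mathbb R^m)$ and $y_\omega(t)=\int_0^t\omega$. Then $d(\omega,\nu)$ is the last moment up to which $\omega=\nu$ almost everywhere.

A *reverse tree* consists of moments $1\ge t_0>t_1>\dots>0$ and a Borel map $\xi\mapsto\omega_\xi$ from $2^{\mathbb N}$ to $\Omega$, such that $y_{\omega_\xi}$ is continuous in $\xi$ and, for all $\xi,\eta,n$,
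$$d(\omega_\xi,\omega_\eta)\ge t_n\iff \xi_k=\eta_k\ \text{ for all }k\ge n.\tag{2}$$

**Dynamical system.** As in [1], a system assigns to a moment $t$, a history $h$ and a disturbance $\omega$ a nonempty set $\mathcal S(t,h,\omega)$ of trajectories that coincide with $h$ on $[0,t]$. This set depends on $h$ only through $h^t$. For $\tau\ge t$ and $g\in\mathcal S(t,h,\omega)$ it is required that $g\in\mathcal S(\tau,g,\omega)$ and that
$$\mathcal S(t,h,\omega)^\tau=\mathcal S(t,h,\nu)^\tau\ \Longrightarrow\ \mathcal S(\tau,g,\nu)\subset\mathcal S(t,h,\nu).$$

Here the trajectories lie in $C(\mathbf I,X)$ with $X$ Polish. Fix an initial point $x_0$ and write $S(\omega)\triangleq\mathcal S(0,x_0,\omega)$. The system is a *system over $(\Omega,y)$* if the compatibility relation of [1] is the one given by the signal:
$$S(\omega)^t=S(\nu)^t\iff t\le d(\omega,\nu).$$
Every system whose bundles $S(\omega)$ are compact and have Borel graph is a system over some signal: by (F1), one may take $y_\omega(t)=S(\omega)^t$.

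The *model system* has $X=\mathbb R\times Z$ and initial point $(0,z_0)$. Its set $\mathcal S(t,h,\omega)$ consists of the continuous continuations $(x,z)$ of $h|_{[0,t]}$ such that $x$ is 1-Lipschitz on $[t,1]$, and $z=y_\omega$ if $z^t=y_\omega^t$. The requirements above hold. For the last one, if the history agrees with $y_\nu$ up to $t$, then equality of the bundles forces $g$ to agree with $y_\nu$ up to $\tau$.

The model system is a system over $(\Omega,y)$. In the basic case its bundles $S(\omega)$ are those of
$$\dot x=u,\qquad \dot z=\omega,\qquad |u|\le1.$$

**Control procedures and the retention problem.** A *quasistrategy* assigns nonempty sets $\alpha(\omega)\subset S(\omega)$ so that
$$\alpha(\omega)^t=\alpha(\nu)^t\quad\text{for }t\le d(\omega,\nu).$$
Let $G$ be the set of trajectories that satisfy the phase constraints at all moments. The constraints of [1] are imposed on histories, so any set of trajectories can serve as $G$. Put $\Gamma(\omega)\triangleq S(\omega)\cap G$.

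A quasistrategy *resolves* the problem if $\alpha(\omega)\subset\Gamma(\omega)$ for all $\omega$. The problem is *solvable* if such a quasistrategy exists. A *single-valued solution* is a resolving quasistrategy with one-point values, regarded as a map $a:\Omega\to C(\mathbf I,X)$.

A problem for a system over $(\Omega,y)$ is called *compact* if $\Gamma$ has compact values and Borel graph. For example, the model system with a closed set $G$ gives a compact problem.

## 2. Borel quasistrategies resolving the retention problem

**Set-valued quasistrategies.** The first step needs no further condition on the disturbances.

**Statement 1.** *A solvable compact problem has a single-valued solution, not necessarily measurable. It also has a resolving quasistrategy with compact values and Borel graph.*

*Proof.* The first assertion is known [2, 3] and is recovered along the way. Let $(V_j)_{j\in\mathbb N}$ be a base of $C(\mathbf I,X)$ with $V_0=\varnothing$. A *realization* of a finite list of pairs $(\omega_i,j_i)$ is a choice of $h_i\in\Gamma(\omega_i)\setminus V_{j_i}$ such that $h_i$ and $h_k$ agree up to $d(\omega_i,\omega_k)$ for all $i,k$. By (F1), the lists that have a realization form a Borel set. Call $A\subset\Omega\times\mathbb N$ *feasible* if every finite list from $A$ has a realization.

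Let $\operatorname{Sol}(A)$ be the set of single-valued solutions $a$ with $a(\omega)\notin V_j$ for all $(\omega,j)\in A$. It is cut out of the compact space $\prod_\omega\Gamma(\omega)$ by closed conditions, each involving at most two coordinates. Hence a set $A\supset A_0\triangleq\Omega\times\{0\}$ is feasible if and only if $\operatorname{Sol}(A)\ne\varnothing$.

The set $A_0$ is feasible. Indeed, take a resolving quasistrategy $\alpha_0$ and choose $h_i\in\alpha_0(\omega_i)$ in turn. At step $i>1$, take $k<i$ maximizing $d(\omega_i,\omega_k)$ and let $h_i$ agree with $h_k$ up to that moment. By (1) this gives a realization. The first assertion follows.

Given a feasible Borel set $A_n\supset A_0$, put
$$A_n'\triangleq\{(\omega,j):a(\omega)\notin\overline{V_j}\ \text{ for all }a\in\operatorname{Sol}(A_n)\}.$$
By compactness, $(\omega,j)\in A_n'$ if and only if some finite list from $A_n$ beginning with $(\omega,0)$ has no realization with $h_1\in\overline{V_j}$. So $A_n'$ is Suslin, by (F1). The set $A_n\cup A_n'$ has the same solutions as $A_n$ and is therefore feasible. By (F2) it lies in a feasible Borel set $A_{n+1}$.

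The union $A=\bigcup_nA_n$ is Borel and feasible. The multifunction
$$\alpha(\omega)\triangleq\Gamma(\omega)\setminus\bigcup_{j:\,(\omega,j)\in A}V_j$$
has compact values and Borel graph, and $\alpha(\omega)\supset\{a(\omega):a\in\operatorname{Sol}(A)\}$.

Suppose $h$ is not in the latter set. The compact sets $\operatorname{Sol}(A_n)$ decrease to $\operatorname{Sol}(A)$, so for some $n$ the path $h$ lies outside the compact set $\{a(\omega):a\in\operatorname{Sol}(A_n)\}$. Then $h\in V_j$ for some $(\omega,j)\in A_n'$, and $h\notin\alpha(\omega)$. Thus $\alpha$ is the pointwise union of a nonempty family of single-valued solutions, and so it is a resolving quasistrategy. ∎

**Thin sets.** Put $T\triangleq[0,1)\times\Omega$. For rational $r\in(0,1]$, call $B\subset[0,r)\times\Omega$ *$r$-thin* if no two points $(s,\omega),(s',\nu)\in B$ satisfy
$$\max\{s,s'\}<d(\omega,\nu)<r.$$
A set is *thin* if it is $r$-thin for some $r$.

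**Statement 2.** *If there is no reverse tree, then $T$ is a countable union of thin Borel sets.*

*Proof.* Let $\mathcal J$ be the family of countable unions of thin Borel sets, and suppose $T\notin\mathcal J$. By (F4), give $\Omega$ a complete separable metric, bounded by 1, for which $y$ is continuous. The sets $\{d\ge t\}$ are then closed.

Call a set of tuples $(s_w,\omega_w)_{w\in2^n}$ of points of $T$ *large* if, for every $N\in\mathcal J$, it contains a tuple with no entry in $N$. Since $\mathcal J$ is closed under countable unions, a large countable union has a large term.

We construct rationals $1=t_0>t_1>\dots>0$ and open sets $U_w\subset\Omega$ with the following properties.

1. $\overline{U_{wi}}\subset U_w$ for $i=0,1$, and $\operatorname{diam}U_w\le2^{-n}$ for $w\in2^n$.
2. $d<t_n$ on $U_{w0}\times U_{w'1}$ for all $w,w'\in2^n$.
3. The set $H_n$ is large. It consists of the tuples with $s_w<t_n$ and $\omega_w\in U_w$ for all $w\in2^n$, such that $d(\omega_w,\omega_{w'})\ge t_k$ whenever $k\le n$ and $w,w'$ agree in all positions $\ge k$.

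Start with $U_\varnothing=\Omega$, so that $H_0=T$. Suppose level $n$ has been constructed, and let $N\in\mathcal J$. Call an entry of a tuple *leading* if its $s_w$ is maximal in that tuple. The leading entries of the tuples in $H_n$ that avoid $N$ form a Suslin set $B\subset[0,t_n)\times\Omega$. If $B$ were $t_n$-thin, (F2) would give a thin Borel set $B'\supset B$, and no tuple in $H_n$ would avoid $N\cup B'$.

Hence two tuples in $H_n$ avoid $N$ and have leading entries $(s,\omega)$ and $(s',\nu)$ with
$$\max\{s,s'\}<\delta\triangleq d(\omega,\nu)<t_n.$$
Join them into one tuple, indexing the first by the words $w0$ and the second by the words $w1$. Within each half $d\ge t_n$, so by (1) $d=\delta$ between the halves. Choose a rational $t_{n+1}\in(\max\{s,s'\},\delta)$ and neighbourhoods $U_{wi}$ of the entries $\omega_{wi}$, from a fixed countable base, that satisfy 1 and 2. The joined tuple avoids $N$ and lies in the corresponding set $H_{n+1}$.

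There are only countably many choices of $t_{n+1}$ and $(U_{wi})$ satisfying 1 and 2. We have shown that the union of the corresponding sets $H_{n+1}$ is large. So one choice also satisfies 3.

Let $\omega_\xi$ be the unique point of $\bigcap_nU_{\xi|n}$. It depends continuously on $\xi$. If $\xi_j\ne\eta_j$ for some $j\ge k$, then $d(\omega_\xi,\omega_\eta)<t_j\le t_k$ by 2. If $\xi$ and $\eta$ agree from position $k$ on, take a tuple from each $H_n$, $n\ge k$. Its entries with indices $\xi|n$ and $\eta|n$ satisfy $d\ge t_k$ and converge to $\omega_\xi$ and $\omega_\eta$. Hence $d(\omega_\xi,\omega_\eta)\ge t_k$. This proves (2), so a reverse tree exists. ∎

**Predictors.** For the rest of this section, assume that $T=\bigcup_nB_n$, where $B_n$ is Borel and $r_n$-thin. Fix a quasistrategy $\alpha$ with compact values and Borel graph.

Let $Y$ be the Polish space of pairs $b=(z,K)$, where $z\in C(\mathbf I,Z)$ starts at $z_0$ and $K\subset C(\mathbf I,X)$ is a nonempty compact set of paths starting at $x_0$. Put
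$$b^t\triangleq(z^t,K^t),\qquad d(b,b')\triangleq\max\{t:b^t=(b')^t\}.$$
This function is also Borel and satisfies (1). The map $b_\omega\triangleq(y_\omega,\alpha(\omega))$ is Borel by (F1). Since $\alpha$ is a quasistrategy, $d(b_\omega,b_\nu)=d(\omega,\nu)$.

A *predictor* is a Borel map $\pi:T\to Y$ such that
$$d(\pi(t,\omega),b_\omega)>t,\qquad\text{and}\qquad \pi(t,\omega)=\pi(t,\nu)\ \text{ whenever }d(\omega,\nu)>t.\tag{3}$$
Its values need not correspond to actual disturbances.

**Statement 3.** *There are predictors $\pi_n$, $n\in\mathbb N$, such that for every $(t,\omega)\in T$ some $n$ and $r\in(t,1]$ satisfy*
$$d(\pi_n(s,\omega),b_\omega)\ge r\quad\text{for all }s\in[t,r).\tag{4}$$

*Proof.* Consider the Suslin set
$$E_n\triangleq\{(s,b_\omega^{r_n}):(t,\omega)\in B_n,\ t\le s<r_n\}.$$
If $(s,b),(s,b')\in E_n$ and $d(b,b')>s$, then $b=b'$. Indeed, the corresponding points $(t,\omega),(t',\nu)\in B_n$ satisfy $d(\omega,\nu)>s\ge\max\{t,t'\}$, so thinness gives $d(\omega,\nu)\ge r_n$. By (F2), $E_n$ lies in a Borel set $E_n'\subset[0,1)\times Y$ with the same property.

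For $(s,\omega)\in T$ there is, by (1), at most one $b$ with $(s,b)\in E_n'$ and $d(b,b_\omega)>s$. When it exists, call it $\pi_n(s,\omega)$. By (F1) this partial map is Borel with Borel domain. By (1), neither its existence nor its value changes when $\omega$ is replaced by $\nu$ with $d(\omega,\nu)>s$.

If $(t,\omega)\in B_n$, then $\pi_n(s,\omega)=b_\omega^{r_n}$ for $s\in[t,r_n)$. This gives (4) and shows that the domains cover $T$. Outside its domain, let $\pi_n$ take the value of the first of these partial maps that is defined there. ∎

For a predictor $\pi$ and a disturbance $\omega$, define moments $\tau_\beta=\tau_\beta(\omega)$ by transfinite recursion. Put $\tau_0=0$, take suprema at limit ordinals, and let
$$\tau_{\beta+1}\triangleq\begin{cases}d(\pi(\tau_\beta,\omega),b_\omega),&\tau_\beta<1,\\ 1,&\tau_\beta=1.\end{cases}$$
These moments increase strictly until they reach 1. For countable $\beta$ they are Borel in $\omega$.

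**Statement 4.** *There are a predictor $\pi$ and a countable ordinal $\gamma$ such that $\tau_\gamma(\omega)=1$ for all $\omega\in\Omega$.*

*Proof.* Enumerate $\mathbb N\times(\mathbb Q\cap[0,1))$ as $(n_k,p_k)$, $k\in\mathbb N$, and put
$$c_k(\omega)\triangleq\pi_{n_k}(p_k,\omega),\qquad\theta_k(\omega)\triangleq d(c_k(\omega),b_\omega).$$
Call $k$ *active* at $(t,\omega)$ if $p_k\le t<\theta_k(\omega)$. If also $d(\omega,\nu)>t$, then $c_k(\nu)=c_k(\omega)$ and $k$ is active at $(t,\nu)$. Therefore the following rule defines a predictor: $\pi(t,\omega)=c_k(\omega)$ for the least active $k$, and $\pi(t,\omega)=\pi_0(t,\omega)$ if no index is active.

Put
$$M(\omega)\triangleq[0,1)\setminus\bigcup_k\,(p_k,\theta_k(\omega)).$$
Applying (4) at rational $s$ shows that, for every $t<1$, some interval $(t,r)$ is disjoint from $M(\omega)$. So $M(\omega)$ contains no strictly decreasing sequence and is well ordered. Define $(s,\omega)\prec(t,\omega)$ when $s<t$ and $s,t\in M(\omega)$. This relation on $T$ is Borel and well founded. By (F3), one countable ordinal $\rho$ exceeds the order types of all the sets $M(\omega)$.

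Let $\lambda$ be a limit ordinal with $\tau_\lambda(\omega)<1$. We claim that $\tau_\lambda(\omega)\in M(\omega)$. Otherwise $p_k<\tau_\lambda<\theta_k(\omega)$ for some $k$. This index is then active at $(\tau_\beta,\omega)$ for infinitely many $\beta<\lambda$, and each of these steps uses an index $j\le k$. But an index $j$ can be used only once: the step that uses it ends at $\theta_j(\omega)$, after which it is inactive. This contradiction proves the claim.

Choose a countable $\gamma$ such that the limit ordinals below $\gamma$ have order type at least $\rho$. If $\tau_\gamma(\omega)<1$, then $\lambda\mapsto\tau_\lambda(\omega)$ embeds them increasingly in $M(\omega)$, which is impossible. ∎

**Single-valued quasistrategies.** The motion can now be assembled from responses to the successive predictions.

**Statement 5.** *There is a Borel single-valued quasistrategy $a$ with $a(\omega)\in\alpha(\omega)$ for all $\omega$.*

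*Proof.* Take $\pi$ and $\gamma$ from Statement 4. We define Borel maps $g_\beta:\Omega\to C(\mathbf I,X)$, $\beta\le\gamma$, such that for every $\omega$
$$g_\beta\in\alpha(\omega)^{\tau_\beta},\qquad (g_\beta)^{\tau_{\beta'}}=g_{\beta'}\quad(\beta'\le\beta).\tag{5}$$
Let $g_0\equiv x_0$. If $\tau_\beta=1$, put $g_{\beta+1}=g_\beta$. Otherwise write $\pi(\tau_\beta,\omega)=(z,K)$. Since $K^{\tau_{\beta+1}}=\alpha(\omega)^{\tau_{\beta+1}}$, the compact set $K'=\{h\in K:h^{\tau_\beta}=g_\beta\}$ is nonempty. Put
$$g_{\beta+1}\triangleq\chi(K')^{\tau_{\beta+1}}.$$
This map satisfies (5) and is Borel by (F1).

At a limit ordinal $\lambda$, the sets $\{h\in\alpha(\omega):h^{\tau_\beta}=g_\beta\}$, $\beta<\lambda$, are nonempty, compact and decreasing. For $h$ in their intersection, $g_\beta=h^{\tau_\beta}$ converges to $h^{\tau_\lambda}$. Call this limit $g_\lambda$. It satisfies (5), and it is Borel as a pointwise limit along a sequence cofinal in $\lambda$.

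Put $a=g_\gamma$. Then $a$ is Borel and $a(\omega)\in\alpha(\omega)$. To check non-anticipation, fix $\omega,\nu$ and let $\delta=d(\omega,\nu)$. We show by induction that
$$\min\{\tau_\beta(\omega),\delta\}=\min\{\tau_\beta(\nu),\delta\},\qquad g_\beta(\omega)^\delta=g_\beta(\nu)^\delta.\tag{6}$$
These equalities hold for $\beta=0$ and pass to limits. Assume them for $\beta$.

If $\tau_\beta(\omega)\ge\delta$, then also $\tau_\beta(\nu)\ge\delta$, and the next step changes neither path on $[0,\delta]$. If $\tau_\beta(\omega)<\delta$, the two disturbances have the same $\tau_\beta$ and the same $g_\beta$. By (3) they have the same prediction $b$, and hence the same path $\chi(K')$. By (1),
$$\min\{d(b,b_\omega),\delta\}=\min\{d(b,b_\nu),\delta\}.$$
In both cases (6) holds for $\beta+1$. At $\beta=\gamma$ it gives $a(\omega)^\delta=a(\nu)^\delta$. ∎

## 3. The criterion of measurable solvability

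**A problem without measurable solutions.** A reverse tree yields a counterexample already for the model system.

**Statement 6.** *Let a reverse tree be given, and let $\mu$ be the image of $\mathsf P$ under $\xi\mapsto\omega_\xi$. There is a closed set $G$ such that the retention problem for the model system is solvable, but every $\mu$-measurable single-valued quasistrategy $a$ satisfies $\mu\{\omega:a(\omega)\in G\}=0$.*

*Proof.* For $n\ge1$ the compact sets $\{y_{\omega_\xi}^{t_n}:\xi_n=i\}$, $i=0,1$, are disjoint by (2). Enclose them in disjoint open sets $O_n^i\subset C(\mathbf I,Z)$. Put
$$e_n(x)\triangleq\frac{x(t_{n-1})-x(t_n)}{t_{n-1}-t_n}.$$
Let $G$ consist of the pairs $(x,z)$ such that, for all $n\ge1$ and $i=0,1$,
$$|e_n(x)|=1,\qquad z^{t_n}\in O_n^i\ \Longrightarrow\ e_n(x)=(-1)^ie_{n+1}(x).$$
This set is closed.

Let $i_n(\omega)=1$ if $y_\omega^{t_n}\in O_n^1$, and $i_n(\omega)=0$ otherwise. Let $x_\omega$ start at 0, have slope $(-1)^{i_1(\omega)+\dots+i_{n-1}(\omega)}$ on $(t_n,t_{n-1})$ for $n\ge1$, and have slope 0 elsewhere. Then
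$$\alpha(\omega)\triangleq\{(x_\omega,y_\omega),(-x_\omega,y_\omega)\}\subset\Gamma(\omega).$$
If $t\le d(\omega,\nu)$, then $i_n(\omega)=i_n(\nu)$ whenever $t_n<t$. So $x_\omega$ and $x_\nu$ agree on $[0,t]$ up to one common sign. Thus $\alpha$ is a resolving quasistrategy.

Now let $a$ be as in the statement. Let $W_+$ and $W_-$ be the measurable sets of those $\xi$ for which $a(\omega_\xi)\in G$ and the first component of $a(\omega_\xi)$ has $e_1=1$ or $e_1=-1$, respectively. Let $\phi_k$ flip the digit $k\ge1$.

By (2), the motions for $\xi$ and $\phi_k\xi$ agree up to $t_{k+1}$, so they have the same $e_{k+2}$. On $W_+\cup W_-$,
$$e_1=(-1)^{\xi_1+\dots+\xi_{k+1}}e_{k+2}.$$
Hence $W_\pm\cap\phi_kW_\pm=\varnothing$ for all $k\ge1$. On the other hand, $\mathsf P(W\triangle\phi_kW)\to0$ for every measurable $W$, by approximation with sets depending on finitely many digits. Therefore $\mathsf P(W_\pm)=0$. ∎

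**Theorem 1.** *For a nonempty standard Borel space $\Omega$ with a Borel signal $y$ as in Section 1, the following are equivalent.*

* **(a)** *Every solvable compact retention problem over $(\Omega,y)$ has a Borel single-valued solution.*
* **(b)** *For every solvable problem for the model system with closed $G$, and every Borel probability $\mu$ on $\Omega$, some $\mu$-measurable single-valued quasistrategy meets the constraints with positive probability.*
* **(c)** *There is no reverse tree.*
* **(d)** *There is a Borel map $\kappa$ from $[0,1)\times\Omega$ to a Polish space such that $\kappa(t,\omega)=\kappa(t,\nu)$ if and only if $d(\omega,\nu)>t$.*

*Proof.* Clearly (a) implies (b). Statement 6 shows that (b) implies (c). Statements 1, 2 and 5 show that (c) implies (a).

Under (c), Statements 2 and 3, applied to the quasistrategy $\alpha=S$ of the model system, give a predictor. By (1) and (3), it can serve as $\kappa$ in (d).

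Finally, suppose that (d) holds and a reverse tree exists. Put $t_*=\lim t_n$. By (2), the level sets of the Borel map $\xi\mapsto\kappa(t_*,\omega_\xi)$ are the classes of eventually equal sequences. By the zero–one law, this map is almost surely constant. This is impossible, since its level sets are countable. ∎

**Particular sets of disturbances.** Recall that $\Omega$ is *decomposable* if gluing any two of its elements at any moment gives an element of $\Omega$.

**Corollary 1.** *In the basic case the following hold.*

1. *If $\Omega$ is convex and closed in $L^1$ or in $C$, then (a) holds if and only if the set $\{d(\omega,\nu):\omega,\nu\in\Omega\}$ is well ordered.*
2. *If $\Omega$ is decomposable, closed in $L^1$, and has at least two elements, then (a) fails.*
3. *If, for every $t<1$, every $\omega\in\Omega$ is real-analytic on some interval $(t,r)$ with $r>t$, then (a) holds.*

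*Proof.* Let $\|\cdot\|$ be the norm of the ambient space, and let $\|f\|_t=\int_0^t|f|$.

1\. In a reverse tree, sequences differing only in digit $n$ give $d\in[t_{n+1},t_n)$. So the values of $d$ are not well ordered.

Conversely, let $d(\nu_n^0,\nu_n^1)=t_{n+1}$, where $1=t_0>t_1>\cdots$. Choose rapidly decreasing weights $\lambda_n>0$ with sum 1 such that $\sum_n\lambda_n(\|\nu_n^0\|+\|\nu_n^1\|)<\infty$ and
$$\lambda_n\|\nu_n^0-\nu_n^1\|_{t_n}>\sum_{k>n}\lambda_k\|\nu_k^0-\nu_k^1\|.$$
Then $\omega_\xi=\sum_n\lambda_n\nu_n^{\xi_n}$ lies in $\Omega$ and is continuous in $\xi$. On $[0,t_n]$ the terms with index less than $n$ do not depend on $\xi$. If $\xi_n\ne\eta_n$, the displayed inequality gives $\|\omega_\xi-\omega_\eta\|_{t_n}>0$. This proves (2).

2\. Take $\nu^0\ne\nu^1$ in $\Omega$ and choose $t_n$ with $\|\nu^0-\nu^1\|_{t_n}=2^{-n}\|\nu^0-\nu^1\|$. Let $\omega_\xi=\nu^{\xi_n}$ on $(t_{n+1},t_n]$ and $\omega_\xi=\nu^0$ elsewhere. These functions are $L^1$-limits of finite gluings, so they lie in $\Omega$. They form a reverse tree.

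3\. For rational $r\in(0,1]$, let $B_r$ consist of the pairs $(t,\omega)$ with $t<r$ and $y_\omega$ real-analytic on $(t,r)$. These sets cover $T$, and $B_r$ is $r$-thin by the identity theorem.

Each $B_r$ is Borel. Indeed, analyticity means that on every rational segment in $(t,r)$ the function $y_\omega$ is smooth and satisfies $|y_\omega^{(k)}|\le N^{k+1}k!$ for some integer $N$ and all $k$. For a fixed segment and fixed $N$, this condition is closed under uniform convergence. Statements 1 and 5 now give (a). ∎

Thus (a) holds for every Borel set of piecewise constant or piecewise analytic disturbances, with finitely many switchings at arbitrary moments. It fails for the set of all continuous disturbances with values in $[0,1]$, and for the 1-Lipschitz ones among them, since there $d$ takes every value in $\mathbf I$.

**Example.** For continuous disturbances $\omega:\mathbf I\to[0,1]$, the failure also occurs with closed constraints on the current position. Consider
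$$\dot\zeta=(1+i\omega)u,\qquad\dot q=\operatorname{Re}(\bar\zeta u),\qquad\dot z=\omega,\qquad \zeta,u\in\mathbb C,\quad|u|\le1,$$
with zero initial state and constraints $|\zeta(t)|=t$, $q(t)=t^2/2$. They force $u=\zeta/t$ almost everywhere. So $\Gamma(\omega)$ consists of the motions with
$$\zeta(t)=c\,t\exp\Bigl(-i\int_t^1\frac{\omega(s)}{s}\,ds\Bigr),\qquad|c|=1,$$
and $\Gamma$ is itself a resolving quasistrategy.

Take continuous $f_n\ge0$ supported in $[e^{-(n+4)^2},e^{-(n+3)^2}]$ with $\int f_n(s)\,ds/s=\pi$ and $\max f_n=2\pi/(2n+7)<1$. Tent functions of $\ln s$ will do. The disturbances $\omega_\xi=\sum_n\xi_nf_n$ are continuous.

Under a single-valued quasistrategy, the motions for $\xi$ and $\phi_k\xi$ agree up to a positive moment. If both meet the constraints, their values $\zeta(1)$ are therefore opposite. Split the successful $\xi$ according to whether $\arg\zeta(1)\in[0,\pi)$. The last step in the proof of Statement 6 then shows that a quasistrategy measurable in $\xi$ violates the constraints for $\mathsf P$-almost all $\xi$.

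By [1, Theorem 1], a retention problem is solvable exactly when its initial state survives all iterations of the programmed absorption operator. By Theorem 1 above, this test also decides the existence of a Borel single-valued solution in all compact problems over $(\Omega,y)$ if and only if there is no reverse tree.
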